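# A short counting proof of the approximation guarantee for the Set Influence Algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** Complex network; Node immunization; Walk counting; Submodularity; Greedy algorithm

## Abstract

The set influence of a group of nodes is the decrease in $\mathbf 1^TA^h\mathbf 1$ caused by deleting their edges, where $A$ is the adjacency matrix and $h\ge1$ is an integer. The main theorem of Zhou, Liu, Liao, Liu and Mao states that this function is monotone and submodular, and that their algorithms SIA and SIA-3 approximate its maximum within $1-1/e$ under a budget of $k$ nodes. We give a two-paragraph proof for undirected, unweighted networks by applying the classical covering argument directly to the surviving walks. It needs neither influence overlap nor a theorem on submodular maximization. For SIA-3, the guarantee requires the true decrease as the node score, refreshed within distance three of each deleted node. We give an exact formula for this score and show that the originally printed formula yields no constant approximation ratio.

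## 1. Introduction

Protecting a few nodes can slow the spread of malicious information through a whole network. A common goal is to reduce the spectral radius, which controls the epidemic threshold in standard models [2]. Zhou et al. [1] replace the spectral radius by a surrogate, the *set influence*, and maximize it with the Set Influence Algorithm (SIA) and a faster variant, SIA-3. Their main result, Theorem 3 of [1], asserts monotonicity, submodularity and the ratio $1-1/e$.

The proof in [1] splits the objective into a cumulative influence and an overlap. It then argues that the increments of the overlap grow with the node set. That inequality, Eq. (9) of [1], is equivalent to the submodularity being proved, and is supported there only by an informal observation. The ratio is then quoted from the general theory of submodular maximization.

Counting the walks that survive removes the need for all three steps. The contributions of this paper are as follows:

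- We prove monotonicity, submodularity and the guarantee for SIA from first principles, for every $h\ge1$ and every budget.
- We obtain the same guarantee for SIA-3 with an exact score and updates within distance three.
- We show that the claim for SIA-3 is false if the score in Eq. (6) of [1] is taken literally. Some correction of that formula is therefore needed in any proof.

Section 2 reviews earlier work, and Section 3 fixes the notation and the problem. Section 4 contains the proof, Section 5 gives the counterexample, and Section 6 concludes.

## 2. Related work

The relevant work falls into two groups.

**Node immunization by counting walks:** Saha et al. [3] treat the reduction of the spectral radius as a problem of covering closed walks. Chen et al. [4] exploit diminishing returns for a general family of connectivity measures. The closest result is Lemma 2 of Ahmad et al. [5]. It shows, by an inclusion between sets of walks, that the number of closed walks meeting a node set is monotone and submodular. The first paragraph of our proof uses the same idea for all walks. Ahmad et al. then obtain the ratio by citing Nemhauser, Wolsey and Fisher [6].

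**Greedy covering:** The bound $1-(1-1/k)^k$ is proved for monotone submodular functions in [6], and for maximum coverage directly by Hochbaum and Pathria [7]. The second paragraph of our proof is the standard covering argument (see also [8]), written for walks.

The shortest earlier route to the theorem that we know is to adapt [5] and apply [6]. Written in full, it reaches the ratio through monotonicity, submodularity, a telescoping sum over an optimal set, and a recurrence. Here one union bound leads straight to the recurrence. The simplification is relative to that route and to [1]. We do not claim a new or shorter analysis of greedy maximum coverage itself.

## 3. Preliminary

### 3.1. Symbols and notations

Let $G=(V,E)$ be a simple undirected network with $N$ nodes and adjacency matrix $A$. Fix integers $h\ge1$ and $1\le k\le N$. A *walk* is a sequence $(v_0,\dots,v_h)$ in which consecutive nodes are adjacent. Nodes may repeat. Table 1 lists the remaining symbols.

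**Table 1.** Notation for $S\subseteq V$ and $u\in V$.

| Symbol | Description |
|---|---|
| $G_S$ | $G$ without the edges that touch $S$ |
| $A_S$ | Adjacency matrix of $G_S$ (the matrix $A-R$ of [1, Section 3.1]) |
| $W(S)$ | Number of walks that avoid $S$ |
| $w_S(u)$ | Number of walks that avoid $S$ and visit $u$ |

### 3.2. Problem definition

The set influence of $S$ is

$$\Delta\lambda(S,h)=\mathbf 1^TA^h\mathbf 1-\mathbf 1^TA_S^h\mathbf 1. \tag{1}$$

The *gain* of $u$ at $S$ is $\Delta\lambda(S\cup\{u\},h)-\Delta\lambda(S,h)$. The function is *monotone* if all gains are non-negative. It is *submodular* if the gain of a node never increases when $S$ is enlarged.

**Problem 1.** Maximize the set influence under a budget.

**Input:** The matrix $A$ and the integers $h$ and $k$.

**Output:** A set $S$ of $k$ nodes with $\Delta\lambda(S,h)$ as large as possible.

As in Theorem 3 of [1], the guarantees below concern $\Delta\lambda(S,h)$ and not the spectral radius itself.

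## 4. The proposed proof

### 4.1. SIA: The approximation guarantee

> **Algorithm 1 (SIA [1]).** Start with $S=\emptyset$. In each of $k$ rounds, add to $S$ a node outside $S$ with the largest gain, breaking ties arbitrarily. Return $S$.

**Theorem 1.** *The function $\Delta\lambda(\cdot,h)$ is monotone and submodular. If $S_k$ is the output of Algorithm 1, then every $T\subseteq V$ with $|T|\le k$ satisfies*

$$\Delta\lambda(S_k,h)\ \ge\ \Big(1-\big(1-\tfrac1k\big)^k\Big)\Delta\lambda(T,h)\ \ge\ \big(1-\tfrac1e\big)\Delta\lambda(T,h).$$

**Proof.** Expanding the matrix product gives $\mathbf 1^TA_S^h\mathbf 1=W(S)$, so $\Delta\lambda(S,h)=W(\emptyset)-W(S)$. The gain of $u$ at $S$ is therefore $w_S(u)$, the number of walks that visit $u$ and avoid $S$. This number is non-negative and cannot increase as $S$ grows, which proves monotonicity and submodularity.

Suppose a round takes $S$ to $S'$. A walk that avoids $S$ either avoids $T$ or visits a node of $T$, and the chosen node maximizes $w_S$, which vanishes on $S$. Hence

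$$W(S)-W(T)\ \le\ \sum_{u\in T}w_S(u)\ \le\ k\,\big(W(S)-W(S')\big). \tag{2}$$

Rearranged, this reads $W(S')-W(T)\le(1-\frac1k)\big(W(S)-W(T)\big)$. After $k$ rounds starting from $\emptyset$,

$$\Delta\lambda(T,h)-\Delta\lambda(S_k,h)=W(S_k)-W(T)\le\big(1-\tfrac1k\big)^k\Delta\lambda(T,h).$$

Finally, $(1-\frac1k)^k<\frac1e$ because $1-x<e^{-x}$ for $x>0$. □

The inequality with $1-1/e$ is strict whenever $\Delta\lambda(T,h)>0$.

### 4.2. SIA-3: The local implementation

SIA-3 takes $h=3$, computes gains from degrees, and stores them between rounds. In this subsection, the degrees $d_i$, neighbor sets $\mathcal N_i$ and entries $a_{ij}$ refer to the current network $G_S$. In place of Eq. (6) of [1], we use the score

$$s(u)=\sum_{i\in\mathcal N_u}\Big(2d_ud_i+\sum_{j\in\mathcal N_i\setminus\{u\}}(2d_j-a_{uj})\Big). \tag{3}$$

It scans the same neighbors and second neighbors as the printed formula. Once $\mathcal N_u$ is marked, it has the same order of cost.

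> **Algorithm 2 (SIA-3 [1], with the exact score).** Start with $S=\emptyset$ and store $s(u)$ for every node. In each of $k$ rounds, add to $S$ a node $v\notin S$ with the largest stored score. Delete its edges, update the degrees, and recompute the scores of the nodes that were at distance at most three from $v$ just before the deletion. Return $S$.

**Lemma 1.** *In every round of Algorithm 2, the stored score of each $u\notin S$ equals $w_S(u)$. Algorithm 2 is therefore a run of Algorithm 1 with $h=3$, and Theorem 1 applies to it.*

**Proof.** A walk of length three is determined by its directed middle edge and one neighbor of each end of that edge. Thus $W(S)=2\sum_{\{i,j\}}d_id_j$, summed over the edges of $G_S$. Deleting the edges at $u$ removes the terms $d_ud_i$ for $i\in\mathcal N_u$. It lowers every other term by

$$d_id_j-(d_i-a_{ui})(d_j-a_{uj})=a_{ui}\big(d_j-\tfrac12a_{uj}\big)+a_{uj}\big(d_i-\tfrac12a_{ui}\big).$$

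Summing and doubling gives $w_S(u)=s(u)$, so freshly computed scores are exact.

Adding $v$ to $S$ changes $w_S(u)$ only if some walk in $G_S$ visits both nodes. They are then at distance at most three, so the score of $u$ is recomputed. □

## 5. A counterexample for the printed score

Eq. (6) of [1] is presented as the decrease caused by removing $u$. It reads

$$\sigma(u)=\sum_{i\in\mathcal N_u}a_{ui}\,\Delta d_u\,\Delta d_i+\sum_{i\in\mathcal N_u}\sum_{j\in\mathcal N_i}a_{ij}\,\Delta d_i\,d_j,$$

where $\Delta d_u=d_u$ and $\Delta d_i=1$ are the changes in degree. That is,

$$\sigma(u)=d_u^2+\sum_{i\in\mathcal N_u}\sum_{j\in\mathcal N_i}d_j. \tag{4}$$

**Theorem 2.** *With the score (4), SIA-3 has no positive constant approximation ratio, even for $k=1$ on forests.*

**Proof.** Let $q\ge2$. Take the disjoint union of a star with $2q$ leaves and a tree whose root has $q$ children, each with $q-1$ leaves. The scores are as follows.

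| Node | Star center | Star leaf | Root | Child | Tree leaf |
|---|---|---|---|---|---|
| $\sigma$ | $8q^2$ | $2q+1$ | $3q^2-q$ | $3q^2-q$ | $2q$ |

The algorithm selects the star center. By Eq. (3), its true gain is $8q^2$, while the gain of the root is $2q^3+2q^2-2q$. The ratio achieved is at most $4q/(q^2+q-1)$, which tends to zero. □

For $q=6$, the network has 50 nodes and the ratio is at most $24/41<1-1/e$. Reading the degree changes as negative numbers does not help. The star center then scores zero, every other node has a negative score, and the same choice is made.

## 6. Conclusion

The gain of a node is the number of surviving walks through it. This fact gives monotonicity and submodularity at once, and one union bound gives the ratio $1-1/e$ for the set influence. The argument proves Theorem 3 of [1] for SIA as stated. It proves the claim for SIA-3 when that algorithm maintains the true gains, as in Algorithm 2. With the printed score, the claim fails.
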